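\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\ud}{\textnormal{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Dynamical sensitivity of the collision transition\\in one-dimensional log-gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The particles of the Dyson model with repulsion parameter $k>0$ collide if and only if $k<1/2$, and then the collision times have Hausdorff dimension $1/2-k$. We ask whether this picture persists when the driving noise is continuously resampled. We fix the number of particles and the initial configuration, and let the driving Brownian path evolve by the stationary Ornstein--Uhlenbeck process on Wiener space. For $k\neq1/2$ nothing exceptional happens: almost surely, at every resampling time, there are no collisions if $k>1/2$ and the collision times have dimension $1/2-k$ if $k<1/2$. At the critical value $k=1/2$, collisions appear on a set of resampling times of Hausdorff dimension $1/2$, and at each of these the gas has exactly one collision in its whole history. We also treat Gaussian families of Brownian motions indexed by a $d$-dimensional cube, with one minus the correlation comparable to the distance to the power $2H$. For $k=1/2$ and $mH<d$, the indices that produce at least $m$ collisions have dimension $d-mH$.
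\end{abstract}

\section{Introduction and main results}

The Dyson model \cite{Dyson} describes $N\geq2$ Brownian particles on the line with a logarithmic repulsion. It takes values in the closure of the Weyl chamber $W=\{x\in\RR^N:x_1<\dots<x_N\}$ and solves
\begin{equation}\label{eq:dyson}
\ud X_{t,i}=\ud B_{t,i}+k\sum_{j\neq i}\frac{\ud t}{X_{t,i}-X_{t,j}},\qquad X_0=x\in\overline W,
\end{equation}
where $B$ is a standard Brownian motion in $\RR^N$. The parameter $k>0$ plays the role of an inverse temperature. The values $k=1/2$ and $k=1$ give the eigenvalues of real symmetric and Hermitian matrix Brownian motion. For $N=2$ the distance between the particles, divided by $\sqrt2$, is a Bessel process of dimension $2k+1$.

Equation \eqref{eq:dyson} has a unique strong solution for every $k>0$ \cite{CL97}. Almost surely, collisions at positive times occur if $k<1/2$ and do not occur if $k\geq1/2$ \cite{CL97,Demni}. Hufnagel and Andraus \cite{HA1} proved that the collision times have Hausdorff dimension $\max\{0,1/2-k\}$, and proposed to read this dimension as the order parameter of a phase transition at $k=1/2$. Their formula has since been extended to all reduced root systems \cite{HA2}, and there are bounds for systems with variable coefficients \cite{AHM}. The same collision threshold holds for the infinite-particle diffusion associated with the $\mathrm{Sine}_\beta$ process, $\beta=2k$ \cite{AS}. For the Dyson model, none of these results separates the critical point from the rest of the non-colliding phase.

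Percolation theory has a finer test for a critical point. One resamples the underlying randomness in a stationary way and looks for exceptional instants at which an almost sure property fails. This was introduced by H\"aggstr\"om, Peres and Steif \cite{HPS}, and Schramm and Steif \cite{SS} showed that critical site percolation on the triangular lattice has exceptional instants with an infinite cluster. We apply the same test to the collision transition.

The randomness in \eqref{eq:dyson} is the path $B$, and its standard resampling dynamics is the Ornstein--Uhlenbeck process on Wiener space \cite{Fukushima}. This is the continuous centered Gaussian field $(B^u_t)_{u,t\geq0}$ with
\begin{equation}\label{eq:OU}
\EE\big[B^u_{s,i}B^v_{t,j}\big]=\delta_{ij}\min\{s,t\}\,e^{-|u-v|}.
\end{equation}
Each $B^u$ is a standard Brownian motion. We let $X^u$ be the solution of \eqref{eq:dyson} driven by $B^u$, in the version that is jointly continuous in $(u,t)$. A \emph{collision} of $X^u$ is a pair $(t,i)$ with $t>0$ and $X^u_{t,i}=X^u_{t,i+1}$, and
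\[
\cZ^u:=\{t>0:X^u_t\in\partial W\}
\]
is the set of collision times. We write $\dim$ for Hausdorff dimension.

\begin{theorem}\label{th:main}
Fix $N\geq2$, $k>0$ and $x\in\overline W$, and let the noise be given by \eqref{eq:OU}. The following hold almost surely.
\begin{enumerate}
\item[(i)] If $k<1/2$, then $\dim\cZ^u=1/2-k$ for every $u$. The union of all the sets $\cZ^u$ also has dimension $1/2-k$.
\item[(ii)] If $k>1/2$, then $\cZ^u=\emptyset$ for every $u$.
\item[(iii)] If $k=1/2$, then for every interval $I\subset[0,\infty)$ of positive length,
\[
\dim\{u\in I:\cZ^u\neq\emptyset\}=\frac12.
\]
Whenever $\cZ^u\neq\emptyset$, the path $X^u$ has exactly one collision.
\end{enumerate}
\end{theorem}

Thus the dimension formula of \cite{HA1} holds for all $u$ at once, that is, quasi-surely in the sense of \cite{Fukushima}. The absence of collisions holds quasi-surely for $k>1/2$ and fails to do so at $k=1/2$.

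Most of the proof does not use the Markov property in $u$, and we carry it out for a larger class of noises. Let $U=[0,1]^d$. Let $\varrho$ be a positive semidefinite kernel on $U$ such that, for some $H\in(0,1]$ and $c\geq1$,
\begin{equation}\label{eq:rho}
c^{-1}|u-v|^{2H}\leq1-\varrho(u,v)\leq c\,|u-v|^{2H},\qquad u,v\in U.
\end{equation}
Replace $e^{-|u-v|}$ by $\varrho(u,v)$ in \eqref{eq:OU}, and put
\[
\cE_m:=\{u\in U:X^u\text{ has at least $m$ collisions}\},\qquad m\geq1.
\]

\begin{theorem}\label{th:general}
Fix $N\geq2$, $k>0$ and $x\in\overline W$, and assume \eqref{eq:rho}. Then (i) and (ii) of Theorem~\ref{th:main} hold almost surely, with $u$ ranging over $U$. If $k=1/2$ and $mH<d$, then almost surely
\[
\dim(\cE_m\cap Q)=d-mH\qquad\text{for every cube $Q\subset U$ of positive side length.}
\]
If $k=1/2$, then $\cE_m$ is almost surely at most countable when $mH=d$, and empty when $mH>d$.
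\end{theorem}

The Ornstein--Uhlenbeck process is the case $d=1$, $H=1/2$. For a finite-dimensional example, take three independent Brownian motions in $\RR^N$ and drive the critical gas by $a_1B^{(1)}+a_2B^{(2)}+a_3B^{(3)}$, where $a$ is a unit vector in $\RR^3$. In local charts of the sphere we have $d=2$ and $H=1$. A fixed $a$ almost surely gives no collision, but the vectors $a$ that do give one form a dense set of dimension one.

The closest earlier results concern eigenvalues of matrices whose entries are Gaussian fields \cite{JN,SXY}. There a collision means that a Gaussian field hits a fixed algebraic set, and the answer is different. For example, the eigenvalue gap of a $2\times2$ Hermitian Brownian motion is a multiple of the modulus of a Brownian motion in $\RR^3$. Since the Brownian sheet in $\RR^3$ hits points \cite{OP}, resampling the \emph{matrix entries} creates collisions at $k=1$. By Theorem~\ref{th:main}(ii), resampling the \emph{noise of the particles} does not. The two families have the same law at each fixed $u$ but different joint laws. Hitting of zero has also been studied for a stochastic heat equation that preserves the law of a Bessel bridge \cite{DMZ}. To our knowledge, Theorem~\ref{th:main} is new even for the Bessel equation, that is, for $N=2$.

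The usual covering argument does not locate the threshold. In the Ornstein--Uhlenbeck case the field $X$ is H\"older continuous of order almost $1/2$ in both variables, and a gap is smaller than $r$ with probability of order $r^{2k+1}$. This excludes collisions only for $k>3/2$. We use instead that a small change of the noise is small \emph{relative to the gap} at most scales. Restarting the equation at each scale, we bound all solutions with $u$ in a small cube by a single multiplicative random walk. The exceptional collisions come from a second moment argument. Its input is a two-point estimate, Lemma~\ref{lm:two}, which rests on an identity for the logarithm of the ratio of two critical Bessel processes with correlated noises.

Section~\ref{sc:setting} sets up the noise and compares the gaps with Bessel processes. Section~\ref{sc:upper} contains the upper bounds. Section~\ref{sc:lower} contains the lower bounds and completes the proofs of both theorems. Section~\ref{sc:conclusions} records a consequence for the Loewner equation and some open questions.

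\section{Setting, definitions, and properties}\label{sc:setting}

We assume \eqref{eq:rho} throughout. Cubes are closed, parallel to the axes, contained in $U$ and of positive side length. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{The noise}

A \emph{noise field} is a continuous centered real Gaussian field $b=(b^u_t)_{u\in U,t\geq0}$ with covariance $\min\{s,t\}\varrho(u,v)$. The coordinates of $B$ are independent noise fields. We write $(\cF_t)$ for the usual augmentation of the filtration generated by the noise up to time $t$, for all $u$ together. In this filtration $b^u$ and $b^v$ are Brownian motions with covariation $\varrho(u,v)t$. For a path $w$ we put $\theta_sw:=w_{s+\cdot}-w_s$. We need three properties.

First, $t\mapsto b_t$ is a continuous L\'evy process in $C(U)$ with Brownian scaling. Hence, if $S$ is a finite stopping time and $y>0$ is $\cF_S$-measurable, then
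\begin{equation}\label{eq:restart}
b[S,y]^u_t:=y^{-1}\big(b^u_{S+y^2t}-b^u_S\big)
\end{equation}
is a noise field independent of $\cF_S$. For fixed $t$, the reversed field $(b^u_{t-s}-b^u_t)_{s\leq t}$ has the law of $(b^u_s)_{s\leq t}$.

Second, let $Q$ be a cube with side $\varepsilon$ and center $u_Q$. Then for every $q>0$,
\begin{equation}\label{eq:osc}
\EE\big[D_Q(t)^q\big]\leq C_q\,\varepsilon^{qH}t^{q/2},\qquad D_Q(t):=\max_{u\in Q,\,s\leq t}|b^u_s-b^{u_Q}_s|.
\end{equation}
Indeed, the field $(z,s)\mapsto\varepsilon^{-H}(b^{u_Q+\varepsilon z}_s-b^{u_Q}_s)$ on $[-\frac12,\frac12]^d\times[0,1]$ has increments of variance at most $C(|z-z'|^{2H}+|s-s'|)$, so \eqref{eq:osc} follows from Kolmogorov's criterion and scaling. Taking $Q=U$, we see that $\max_u|b^u_1|$ has all moments. Consequently $t\mapsto b_t\in C(U)$ is locally H\"older continuous of every order below $1/2$.

Third, for $v\in U$ define the \emph{tilted field}
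\begin{equation}\label{eq:tilt}
\tilde b^u_t:=b^u_t-\varrho(u,v)\,t.
\end{equation}
By the Cameron--Martin formula, its law on $U\times[0,T]$ is the law of $b$ under $\exp(-b^v_T-T/2)\,\ud\PP$. Almost sure statements about $b$ on bounded time intervals therefore hold for $\tilde b$ as well.

\subsection{The Bessel equation path by path}

Let $k>0$ and $y\geq0$, and let $w$ be a continuous path with $w_0=0$. We denote by $\Phi^k(y,w)$, or simply $\Phi(y,w)$, the continuous function $Y\geq0$ such that
\begin{equation}\label{eq:bessel}
Y_t=y+w_t+k\int_0^t\frac{\ud s}{Y_s}+\ell_t.
\end{equation}
Here the integral is required to be finite, and $\ell$ is continuous, nondecreasing, zero at time $0$ and constant on intervals where $Y>0$. The following facts are standard, and we include the short proof.

\begin{lemma}\label{lm:comparison}
Equation \eqref{eq:bessel} has exactly one solution. It is nondecreasing in $y$, and
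\begin{equation}\label{eq:lip}
|\Phi_t(y,w)-\Phi_t(y',w')|\leq|y-y'|+2\max_{s\leq t}|w_s-w'_s|.
\end{equation}
Let $G\geq0$ be continuous with $1/G$ integrable on $[0,T]$, and put $K_t=G_t-w_t-k\int_0^t\ud s/G_s$. If $K$ is nonincreasing and $G_0\leq y$, then $G\leq\Phi(y,w)$ on $[0,T]$. If $K$ is nondecreasing and $G_0\geq y$, then $G\geq\Phi(y,w)$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $Y$ be a solution. If $K$ is nonincreasing, then $G-Y$ is nonincreasing on any interval where $G>Y$. If $K$ is nondecreasing, then $Y-G$ is nonincreasing on any interval where $Y>G$, because $\ell$ is constant there. This proves both comparisons, and with them uniqueness and monotonicity. In the same way, $Y-Y'-(w-w')$ is nonincreasing on any interval where $Y>Y'$. Going back from $t$ to the beginning of such an interval gives \eqref{eq:lip}.

For existence, let $Y^\delta$ start at $y+\delta$ and solve the equation with Skorokhod reflection at the level $\delta>0$, above which the drift is Lipschitz. The same comparison argument gives $0\leq Y^\delta-Y^{\delta'}\leq\delta-\delta'$ for $\delta'<\delta$. So $Y^\delta$ decreases uniformly to a limit, and the limit solves \eqref{eq:bessel} by monotone convergence.
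\end{proof}

By uniqueness, $\Phi$ commutes with Brownian scaling and has the flow property $\Phi_{s+t}(y,w)=\Phi_t(\Phi_s(y,w),\theta_sw)$. Given a noise field $b$, we write
\[
Y^u_t(y):=\Phi_t(y,b^u).
\]
This is jointly continuous in $(u,t,y)$. For fixed $u$ it is the Bessel process of dimension $2k+1$, since that process solves \eqref{eq:bessel} with $\ell=0$.

The following variables describe one step of the random walks used below. For a cube $Q$ of side $\varepsilon$, put
\begin{equation}\label{eq:step}
\tau:=\inf\{t:Y^{u_Q}_t(1)\notin(\tfrac12,2)\},\qquad\eta:=Y^{u_Q}_\tau(1)\in\{\tfrac12,2\},\qquad\zeta:=2D_Q(\tau).
\end{equation}
The law of $(\tau,\eta)$ does not depend on $Q$, and $\tau$ has an exponential tail. For every $q>0$ we have
\begin{equation}\label{eq:zeta}
\max_{u\in Q,\,t\leq\tau}|Y^u_t(1)-Y^{u_Q}_t(1)|\leq\zeta,\qquad\EE[\zeta^q]\leq C_q\,\varepsilon^{qH}.
\end{equation}
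The first bound is \eqref{eq:lip}. The second follows from \eqref{eq:osc} and the Cauchy--Schwarz inequality, applied to each term of $\sum_{n\geq0}\EE[D_Q(n+1)^q;\tau\geq n]$.

\subsection{The particle system}

By \cite{CL97}, for each fixed $u$ equation \eqref{eq:dyson} driven by $B^u$ has a unique strong solution in $\overline W$, and each $1/(X^u_{t,j}-X^u_{t,i})$, $i<j$, is locally integrable in $t$. The drift is minus the gradient of a convex function on $W$. It\^o's formula for $R_t=|X^u_t-X^v_t|^2$ therefore gives
\[
R_t\leq M_t+2N(1-\varrho(u,v))t,\qquad\ud\langle M\rangle_t=8(1-\varrho(u,v))R_t\,\ud t,
\]
where $M$ is a local martingale. Localization and the Burkholder--Davis--Gundy inequality yield
\[
\EE\max_{t\leq T}|X^u_t-X^v_t|^q\leq C_{q,T}|u-v|^{qH},\qquad q\geq2.
\]
So $X$ has a jointly continuous version, which we always use. Almost surely it solves \eqref{eq:dyson} for all rational $u$. By continuity, it solves the integrated equation for every $u$ on each compact time interval on which $X^u$ stays in $W$.

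For $i<j$, the \emph{distance} and the \emph{noise of the pair} $(i,j)$ are
\[
G^u_t:=\frac{X^u_{t,j}-X^u_{t,i}}{\sqrt2},\qquad b^u_t:=\frac{B^u_{t,j}-B^u_{t,i}}{\sqrt2}.
\]
Note that $b$ is a noise field. For a single $u$, part (a) of the next lemma is the comparison used in \cite{Demni} and \cite[Lemma 4.3]{HA2}.

\begin{lemma}\label{lm:gaps}
Almost surely, the following hold for all $u\in U$.
\begin{enumerate}
\item[(a)] If $j=i+1$, then $G^u_{s+t}\leq\Phi^k_t(G^u_s,\theta_sb^u)$ for all $s,t\geq0$.
\item[(b)] Let $t>0$, and let $\{i,\dots,j\}$, $i<j$, be a maximal set of indices whose coordinates in $X^u_t$ coincide. Put $a=(2(j-i)-1)k$. Let $\tilde b$ be the tilt \eqref{eq:tilt} of the noise of $(i,j)$ at any $v$ with $\varrho(u,v)>0$. Then, for all $s<t$ close enough to $t$,
\[
\Phi^a_{t-s}(y,\theta_s\tilde b^u)=0\qquad\text{for all }y\in[0,G^u_s].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
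For rational $u$ we have, omitting $u$ and $t$ from the notation,
\[
\ud G=\ud b+\frac kG\,\ud t+\frac k{\sqrt2}\sum_{i<l<j}\Big(\frac1{X_j-X_l}+\frac1{X_l-X_i}\Big)\ud t-\sum_{l\notin[i,j]}\frac{kG\,\ud t}{(X_j-X_l)(X_i-X_l)}.
\]
The last sum is nonnegative. So (a) follows from Lemma~\ref{lm:comparison} for rational $u$, and by continuity for all $u$.

For (b), the inequality $1/z+1/z'\geq4/(z+z')$ shows that each inner index $l$ contributes at least $2k/G$ to the drift. By maximality, the last sum is continuous near the given point $(u,t)$, and it vanishes at that point. It is thus smaller than $\varrho(u',v)$ at all $(u',t')$ in a neighborhood. For rational $u'$ near $u$ and $s<t$ near $t$, Lemma~\ref{lm:comparison} gives
\[
G^{u'}_t\geq\Phi^a_{t-s}(G^{u'}_s,\theta_s\tilde b^{u'}).
\]
Now let $u'\to u$, and use $G^u_t=0$ and monotonicity in $y$.
\end{proof}

\subsection{Hausdorff dimension}

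Besides monotonicity and countable stability, we use three classical facts.

\begin{itemize}
\item\emph{Coverings.} Suppose that a random set $F$ is almost surely covered, for all large $n$, by $M_n$ sets of diameter at most $C2^{-n}$, where $\EE M_n\leq C2^{n\gamma}$. Then almost surely $\dim F\leq\gamma$ if $\gamma>0$, $F$ is finite if $\gamma=0$, and $F$ is empty if $\gamma<0$. This follows from Fatou's lemma applied to $2^{-n\gamma}M_n$.

\item\emph{Energies} \cite[Chapter 10]{Kahane}. Put $I_\alpha(\mu):=\iint|u-v|^{-\alpha}\mu(\ud u)\mu(\ud v)$ for $\alpha>0$. A compact set that carries a nonzero measure with $I_\alpha(\mu)<\infty$ has dimension at least $\alpha$. A compact set of dimension greater than $\alpha$ carries such a measure.

\item\emph{Regenerative sets} \cite[Chapters 2, 3 and 5]{Bertoin}. A closed regenerative set in which $0$ is not isolated is the closed range of a possibly killed subordinator. The law of the set determines the Laplace exponent up to a constant factor. If the exponent is $\lambda^\alpha$ with $0<\alpha<1$, then the set has dimension $\alpha$ almost surely, and it misses $[1,t]$ with probability of order $t^{-\alpha}$ as $t\to\infty$.
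\end{itemize}

\section{Upper bounds}\label{sc:upper}

In this section we prove the following statement.

\begin{theorem}\label{th:upper}
Almost surely the following hold.
\begin{enumerate}
\item[(a)] The set $\bigcup_{u\in U}\cZ^u$ has dimension at most $1/2-k$ if $k\leq1/2$, and it is empty if $k>1/2$. If $k>1/6$, no $X^u$ has three coinciding particles at a positive time.
\item[(b)] Let $k=1/2$. Then $\dim\cE_m\leq d-mH$ if $mH<d$. The set $\cE_m$ is at most countable if $mH=d$, and empty if $mH>d$.
\item[(c)] If $k=1/2$, $d=1$ and $\varrho(u,v)=e^{-|u-v|}$, then $\cE_2=\emptyset$.
\end{enumerate}
\end{theorem}

The proof takes four lemmas. The starting point of \cite{HA1} is that a gap is smaller than $r$ with probability of order $r^{2k+1}$. The first lemma shows that, for the Bessel equation, minimizing over $u$ does not lower this exponent.

\begin{lemma}\label{lm:small}
Let $k>0$ and $0<p<2k+1$. There is $C$ such that for all $r,t>0$,
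\[
\PP\Big(\min_{u\in U}Y^u_t(0)<r\Big)\leq C\big(r/\sqrt t\big)^p.
\]
\end{lemma}

\begin{proof}
We reverse time, which is a pathwise form of Siegmund duality \cite{Siegmund}. Let $Z=\Psi(r,w)$ solve
\[
Z_s=r+w_s-k\int_0^s\frac{\ud s'}{Z_{s'}}
\]
as long as it is positive, and set it equal to zero afterwards. Since $Z-w$ decreases before absorption, $Z$ has a limit at the absorption time, and so $Z$ is continuous. The map $\Psi$ is nondecreasing in $r$ and has the flow and scaling properties. With $\hat w_s:=w_{t-s}-w_t$, we claim that
\begin{equation}\label{eq:dual}
\Phi_t(0,\hat w)<r\quad\Longrightarrow\quad\Psi_t(r,w)>0\quad\Longrightarrow\quad\Phi_t(0,\hat w)\leq r.
\end{equation}
For the first implication, put $\hat Y_s=\Phi_{t-s}(0,\hat w)$. As long as $Z>\hat Y$, we have $\ud(Z-\hat Y)\geq k(1/\hat Y-1/Z)\,\ud s\geq0$. Hence $Z-\hat Y\geq r-\hat Y_0>0$ on $[0,t]$. For the second, if $Z$ is positive on $[0,t]$, then $s\mapsto Z_{t-s}$ equals $\Phi(Z_t,\hat w)$, which dominates $\Phi(0,\hat w)$.

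Take $r=t=1$ for the moment. The map $w\mapsto\Psi_1(1,w)$ is continuous wherever it is positive, by continuous dependence for ordinary differential equations. By \eqref{eq:dual} it is positive when $\Phi_1(0,\hat w)<1$, and it vanishes on the open set where $\Phi_1(0,\hat w)>1$. The Bessel process has no atoms at time $1$, so the map is continuous at Wiener-almost every $w$.

When $w$ is a Brownian motion, $Z^p$ has the drift $\frac p2(p-1-2k)Z^{p-2}<0$ before absorption. Localization and Fatou's lemma give $\EE[\Psi_1(1,b^u)^p]<1$ for each $u$. For a cube $Q$ define
\[
\xi_Q(b):=\sup_{u\in Q}\Psi_1(1,b^u)\leq1+\max_{u\in U}|b^u_1|.
\]
By dominated convergence, every point of $U$ has a relative neighborhood that is a cube $Q$ with $q:=\EE[\xi_Q(b)^p]<1$. Finitely many of these cover $U$, so it suffices to treat one such $Q$.

Put $z_0=r$ and $s_0=0$, and define
\[
s_{n+1}=s_n+z_n^2,\qquad z_{n+1}=z_n\,\xi_Q(b[s_n,z_n]),
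\]
with $z_{n+1}=0$ if $z_n=0$. By induction, $\Psi_{s_n}(r,b^u)\leq z_n$ for all $u\in Q$. By \eqref{eq:restart}, $\EE[z_n^p]=r^pq^n$. It follows that $s_\infty=\sum_nz_n^2$ satisfies $\EE[s_\infty^{p/2}]\leq Cr^p$; we use subadditivity if $p\leq2$ and Minkowski's inequality if $p>2$. Since $z_n\to0$, all the paths $\Psi(r,b^u)$, $u\in Q$, are absorbed by time $s_\infty$. The reversed field has the law of $b$, so \eqref{eq:dual} gives
\[
\PP\Big(\min_{u\in Q}Y^u_t(0)<r\Big)\leq\PP(s_\infty>t)\leq Cr^pt^{-p/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:zeros}
The set $\{t>0:\min_{u\in U}Y^u_t(0)=0\}$ almost surely contains no rational number. Almost surely it has dimension at most $1/2-k$ if $k\leq1/2$, and it is empty if $k>1/2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lm:small} with $r\to0$. Fix $0<t_0<t_1$, $0<\gamma<1/2$ and $0<p<2k+1$, and let $h=2^{-n}$. Suppose that $Y^u_s(0)=0$ with $s\in[t_0,t_1]$, and let $t$ be the first multiple of $h$ with $t\geq s$. Since $\Phi_h(0,0)=\sqrt{2kh}$, the flow property and \eqref{eq:lip} give
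\[
Y^u_t(0)\leq\sqrt{2kh}+2\max_{s'\leq h}|b^u_{s+s'}-b^u_s|.
\]
Almost surely this is less than $h^\gamma$ for all large $n$, uniformly in $u$ and $s$. So the part of our set in $[t_0,t_1]$ is covered by those intervals $[t-h,t]$, with $t\in h\mathbb Z\cap[t_0,t_1+1]$, for which $\min_uY^u_t(0)<h^\gamma$. By Lemma~\ref{lm:small} their expected number is at most $C2^{n(1-\gamma p)}$. The covering bound finishes the proof, because $\gamma p$ can be taken arbitrarily close to $k+1/2$.
\end{proof}

At $k=1/2$ we need an estimate with no loss in the exponent. For $0<y\leq L$ and $T>0$, let
\[
\Gamma(y,L,T):=\Big\{w:\ \min_{t\leq T}\Phi^{1/2}_t(y,w)=0,\quad\max_{t\leq T}\Phi^{1/2}_t(y,w)\leq L\Big\}.
\]
By \eqref{eq:lip}, this is a closed set of continuous paths on $[0,T]$.

\begin{lemma}\label{lm:one}
There is $C$, depending only on $y$, $L$ and $\varrho$, such that for every cube $Q$ of side $\varepsilon$,
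\[
\PP\big(b^u\in\Gamma(y,L,T)\text{ for some }u\in Q\big)\leq C\varepsilon^H.
\]
\end{lemma}

\begin{proof}
Let $k=1/2$. We may assume that $\varepsilon$ is small. Put $y_0=y$ and $s_0=0$. Given $(s_n,y_n)$, let $(\tau_n,\eta_n,\zeta_n)$ be the variables \eqref{eq:step} computed from $b[s_n,y_n]$, and set
\[
s_{n+1}=s_n+y_n^2\tau_n,\qquad y_{n+1}=y_n\big(\eta_n-\min\{\zeta_n,\tfrac14\}\big).
\]
The triples are independent and identically distributed. Suppose that $\zeta_0,\dots,\zeta_{n-1}\leq1/4$. Then \eqref{eq:zeta}, monotonicity and induction show that every $Y^u(y)$, $u\in Q$, is positive on $[0,s_n]$ and is at least $y_n$ at time $s_n$. If in addition $y_n>L$, no $b^u$ with $u\in Q$ lies in $\Gamma(y,L,T)$.

Consider the random walk $V_n=\log(2L/y_n)$. Its steps $\Delta$ lie in $[-\log2,\log4]$ and satisfy $|\Delta|\geq\log(7/4)>1/2$. The logarithm is a scale function of the critical Bessel process, so $\EE\log\eta=0$. Therefore
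\[
0\leq\mu:=\EE\Delta\leq4\,\EE\zeta\leq C_0\,\varepsilon^H.
\]
Define $M$ by $M+2=1/(8C_0\varepsilon^H)$, and let $n_*$ be the first $n$ with $y_n>L$ or $V_n>M$. For small $\varepsilon$ we have $V_0<M$, and then $V_n\in[0,M+2]$ for all $n\leq n_*$. The function $f(z)=z(M+2-z)$ is nonnegative on this interval, and for $z\geq0$,
\[
\EE f(z+\Delta)-f(z)=\mu(M+2-2z)-\EE[\Delta^2]\leq\frac18-\frac14=-\frac18.
\]
Optional stopping gives $\EE n_*\leq8V_0(M+2)$. Wald's identity then gives $\EE V_{n_*}=V_0+\mu\,\EE n_*\leq2V_0$. Since $\zeta_n$ is independent of the event $\{n_*>n\}$, the probability in the lemma is at most
\[
\PP(V_{n_*}>M)+\PP\big(\zeta_n>\tfrac14\text{ for some }n<n_*\big)\leq\frac{2V_0}M+16\,\EE[\zeta^2]\,\EE n_*\leq C\varepsilon^H.\qedhere
\]
\end{proof}

The last lemma handles the borderline case in (c). It is an instance of the principle that semipolar sets of a symmetric Markov process are not visited in stationarity \cite[Theorem 4.1.3]{FOT}. A similar step appears in dynamical percolation \cite{HPS}. We recall the argument.

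\begin{lemma}\label{lm:polar}
Let $(\omega_u)_{u\geq0}$ be a pair of independent stationary Ornstein--Uhlenbeck processes on the Wiener spaces over $[0,T_1]$ and $[0,T_2]$, and let $A$ be a closed subset of the product space. If $\{u\in[0,1]:\omega_u\in A\}$ is almost surely finite, then it is almost surely empty.
\end{lemma}

\begin{proof}
The process $\omega$ is continuous, stationary, reversible and strong Markov. Let $(\mathcal G_u)$ be its augmented filtration. By stationarity, almost surely its visits to $A$ are locally finite and $\omega_0\notin A$. Put $\sigma=\inf\{u>0:\omega_u\in A\}$, and let $g(w)$ be the expectation of $e^{-\sigma}$ for the process started at $w$.

By the strong Markov property, $g(\omega_u)$ is the optional projection of the bounded right-continuous process $u\mapsto\exp(u-\inf\{v>u:\omega_v\in A\})$. It is therefore almost surely right-continuous \cite[Theorem VI.47]{DM}. By reversibility it is also almost surely left-continuous.

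Let $\sigma_n$ be the first time at which $\omega$ is within distance $1/n$ of $A$. Then $\sigma_n\uparrow\sigma$, and $\sigma_n<\sigma$ whenever $\sigma_n$ is finite. On $\{\sigma<\infty\}$, martingale convergence gives
\[
e^{-\sigma_n}g(\omega_{\sigma_n})=\EE[e^{-\sigma}\mid\mathcal G_{\sigma_n}]\longrightarrow e^{-\sigma},
\]
so $g(\omega_\sigma)=1$ by left-continuity. By the strong Markov property, the visits to $A$ then accumulate at $\sigma$ from the right. This contradicts local finiteness unless $\sigma=\infty$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(a) Let $t\in\cZ^u$, and let $\{i,\dots,j\}$ be a maximal block of coinciding particles with $i<j$. Apply Lemma~\ref{lm:gaps}(b) with $y=0$ and with rational $s$ and $v$. It shows that $t-s$ lies in the set of Lemma~\ref{lm:zeros} for the field $\theta_s\tilde b$ and the parameter $a=(2(j-i)-1)k$. There are countably many choices of $(i,j,s,v)$, and Lemma~\ref{lm:zeros} applies to each of them by absolute continuity. We always have $a\geq k$, and $a\geq3k$ if $j-i\geq2$. This proves (a). It also shows that almost surely no $\cZ^u$ contains a rational number.

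(b) Let $b^{(1)},\dots,b^{(m)}$ be independent noise fields, and let $\Gamma_1,\dots,\Gamma_m$ be sets of the form $\Gamma(y,L,T)$. Consider the compact set
\begin{equation}\label{eq:F}
F:=\{u\in U:b^{(l),u}\in\Gamma_l\text{ for }l=1,\dots,m\}.
\end{equation}
By Lemma~\ref{lm:one} and independence, the expected number of dyadic cubes of side $2^{-n}$ that meet $F$ is at most $C2^{n(d-mH)}$. So almost surely $\dim F\leq d-mH$ if $mH<d$, $F$ is finite if $mH=d$, and $F$ is empty if $mH>d$. The same holds if the fields are tilted.

It remains to cover $\cE_m$ by countably many such sets. Let $(t_l,i_l)$, $l\leq m$, be distinct collisions of $X^u$. By (a) there are no triple collisions, so each $\{i_l,i_l+1\}$ is a maximal block at time $t_l$, and two of these pairs are disjoint if their times agree. Choose a rational $v$ with $\varrho(u,v)>0$. Choose rationals $0<s_l<t_l<s'_l$ such that Lemma~\ref{lm:gaps}(b) applies from $s_l$, and such that the intervals $[s_l,s'_l]$ belonging to different collision times are disjoint.

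The increments of the noise of the pair $(i_l,i_l+1)$ over $[s_l,s'_l]$, for $l=1,\dots,m$, are independent fields: any two of them involve disjoint time intervals or disjoint coordinates. As $s_l\notin\cZ^u$, we can take a rational $y_l>0$ in Lemma~\ref{lm:gaps}(b). At the index $u$, the $l$th tilted field then lies in $\Gamma(y_l,L,s'_l-s_l)$ for some integer $L$. Thus $u$ belongs to a tilted version of \eqref{eq:F}. All our choices came from a fixed countable collection, and (b) follows.

(c) Here $2H=d$, so for $m=2$ the set \eqref{eq:F} is almost surely finite. Lemma~\ref{lm:polar} with $A=\Gamma_1\times\Gamma_2$ shows that it is almost surely empty. By absolute continuity its tilted versions are empty too, and they cover $\cE_2$.
\end{proof}

\section{Lower bounds}\label{sc:lower}

We now construct collisions. Below the critical point we find many collision times shared by all nearby indices. At the critical point we can prescribe which pairs collide, and in which order.

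\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] Let $k<1/2$ and $0<\alpha<1/2-k$. There is $\varepsilon_0>0$ such that for each cube $Q$ of side at most $\varepsilon_0$ and each $i<N$, almost surely
\[
\dim\{t>0:X^u_{t,i}=X^u_{t,i+1}\text{ for all }u\in Q\}\geq\alpha.
\]
\item[(b)] Let $k=1/2$, $mH<d$ and $i_1,\dots,i_m\in\{1,\dots,N-1\}$. For each cube $Q$, the set of $u\in Q$ for which $X^u$ has collisions $(t_1,i_1),\dots,(t_m,i_m)$ with $t_1<\dots<t_m$ almost surely has dimension at least $d-mH$.
\end{enumerate}
\end{theorem}

Part (a) rests on the following lemma, in which the random walk bounds the solutions from above.

\begin{lemma}\label{lm:common}
Let $k<1/2$ and $0<\alpha<1/2-k$. There is $\varepsilon_0>0$ such that for each cube $Q$ of side at most $\varepsilon_0$ and each $y\geq0$, the set
\[
\cR(y):=\{t\geq0:Y^u_t(y)=0\text{ for all }u\in Q\}
\]
almost surely has dimension at least $\alpha$.
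\end{lemma}

\begin{proof}
The Bessel process has the scale function $z^{1-2k}$, so $\EE[\eta^{1-2k}]=1$. Since $2\alpha<1-2k$, Jensen's inequality gives $\EE[\eta^{2\alpha}]<1$. By \eqref{eq:zeta} we can choose $\varepsilon_0$ so that
\[
q:=\EE[(\eta+\zeta)^{2\alpha}]\leq\EE[\eta^{2\alpha}]+\EE[\zeta^{2\alpha}]<1
\]
for all cubes of side at most $\varepsilon_0$. Let $y_0=y>0$ and $s_0=0$. With $(\tau_n,\eta_n,\zeta_n)$ computed from $b[s_n,y_n]$ as before, set
\[
s_{n+1}=s_n+y_n^2\tau_n,\qquad y_{n+1}=y_n(\eta_n+\zeta_n).
\]
By induction $Y^u_{s_n}(y)\leq y_n$ for all $u\in Q$, and $\EE[y_n^{2\alpha}]=y^{2\alpha}q^n$. Moreover $s_\infty=\lim s_n$ satisfies $\EE[s_\infty^\alpha]\leq\EE[\tau^\alpha]\sum_n\EE[y_n^{2\alpha}]<\infty$. Since $y_n\to0$, we have $s_\infty\in\cR(y)$. Hence
\begin{equation}\label{eq:hit}
\EE\big[(\min\cR(y))^\alpha\big]\leq Cy^{2\alpha},\qquad y\geq0.
\end{equation}

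At a stopping time that lies in $\cR(y)$, all the solutions with $u\in Q$ restart from zero. The part of $\cR(y)$ after this time is thus a translate of an independent copy of $\cR(0)$. In particular $\cR(0)$ is a closed regenerative set, and it suffices to treat $y=0$.

Let $D$ be the first point of $\cR(0)$ in $[1,\infty)$. We restart all solutions at time $1$ from $\max_{u\in Q}Y^u_1(0)$, which has all moments by \eqref{eq:lip} and \eqref{eq:osc}. Monotonicity and \eqref{eq:hit} give $\EE[D^\alpha]<\infty$. The law of $\cR(0)$ is invariant under dilations. So $\cR(0)$ is unbounded, and $\inf(\cR(0)\setminus\{0\})$, being finite and scale invariant in law, is zero. Also, $\cR(0)$ has Lebesgue measure zero, since it lies in the zero set of one Bessel process.

Therefore $\cR(0)$ is the closed range of a subordinator with no killing and no drift. By scale invariance, its Laplace exponent $\psi$ is proportional to $\lambda\mapsto\psi(r\lambda)$ for every $r>0$. So $\psi$ is a multiple of $\lambda^{\alpha'}$ with $0<\alpha'<1$. Now $\PP(D>t)$ is of order $t^{-\alpha'}$ and $\EE[D^\alpha]<\infty$, which forces $\dim\cR(0)=\alpha'>\alpha$.
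\end{proof}

We turn to $k=1/2$. For $n\geq2$, let $A^u_n$ be the event that $Y^u(1)$ reaches $e^{1-n}$ before it reaches $e$. The next estimate is the source of the exceptional collisions. Its point is that the constant does not depend on $n$.

\begin{lemma}\label{lm:two}
Let $k=1/2$. Then $\PP(A^u_n)=1/n$, and for $u\neq v$,
\[
\PP(A^u_n\cap A^v_n)\leq\frac1{n^2}\bigg(1+\frac{\pi\sqrt2}{\sqrt{1-\varrho(u,v)}}\bigg)\leq\frac C{n^2|u-v|^H}.
\]
\end{lemma}

\begin{proof}
Write $\varrho=\varrho(u,v)$, $Y=Y^u(1)$ and $Y'=Y^v(1)$. Put $V=1-\log Y$ and $V'=1-\log Y'$, and let $\sigma$ and $\sigma'$ be their exit times from $(0,n)$. Since $k=1/2$, It\^o's formula gives $\ud V=-\ud b^u/Y$ and $\ud V'=-\ud b^v/Y'$. The stopped processes are bounded nonnegative martingales started at $1$. This gives $\PP(A^u_n)=1/n$, and
\begin{equation}\label{eq:cov}
n^2\,\PP(A^u_n\cap A^v_n)=\EE[V_\sigma V'_{\sigma'}]=1+\varrho\,\EE\int_0^{\sigma\wedge\sigma'}\frac{\ud t}{Y_tY'_t}.
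\end{equation}
If $\varrho\leq0$ we are done, so let $0<\varrho<1$. Up to time $\sigma\wedge\sigma'$, the difference $\Lambda=V-V'=\log(Y'/Y)$ is a bounded martingale started at zero, with
\[
\ud\langle\Lambda\rangle_t=\Big(\frac1{Y_t^2}+\frac1{(Y'_t)^2}-\frac{2\varrho}{Y_tY'_t}\Big)\ud t=2(\cosh\Lambda_t-\varrho)\frac{\ud t}{Y_tY'_t}.
\]
Let $\phi$ be the even function with $\phi(0)=0$ and $\phi''(z)=1/(\cosh z-\varrho)$. Then
\[
|\phi'|\leq\int_0^\infty\frac{\ud z}{1-\varrho+z^2/2}=\frac\pi{\sqrt{2(1-\varrho)}}.
\]
By It\^o's formula and the inequality $|\Lambda|\leq V+V'$,
\[
\EE\int_0^{\sigma\wedge\sigma'}\frac{\ud t}{Y_tY'_t}=\EE\,\phi(\Lambda_{\sigma\wedge\sigma'})\leq\frac{\pi\,\EE[V_{\sigma\wedge\sigma'}+V'_{\sigma\wedge\sigma'}]}{\sqrt{2(1-\varrho)}}=\frac{\pi\sqrt2}{\sqrt{1-\varrho}}.
\]
We insert this into \eqref{eq:cov}. The second inequality of the lemma follows from \eqref{eq:rho}.
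\end{proof}

We feed this estimate into the second moment method for random measures, as in \cite{Kahane,SS}.

\begin{lemma}\label{lm:drop}
Let $k=1/2$ and $y\geq0$, and let $F\subset U$ be a deterministic compact set with $\dim F>H$. Almost surely,
\[
\dim\{u\in F:Y^u_t(y)=0\text{ for some }t>0\}\geq\dim F-H.
\]
\end{lemma}

\begin{proof}
Fix $0<\alpha<\dim F-H$ and a probability measure $\nu$ on $F$ with $I_{\alpha+H}(\nu)<\infty$. Define the random measures $\mu_n(\ud u):=n\mathbf 1_{A^u_n}\,\nu(\ud u)$. By Lemma~\ref{lm:two},
\[
\EE\,\mu_n(F)=1,\qquad\EE[\mu_n(F)^2]\leq CI_H(\nu),\qquad\EE\,I_\alpha(\mu_n)\leq CI_{\alpha+H}(\nu).
\]
By the Paley--Zygmund and Markov inequalities, there are $\delta>0$ and $M<\infty$ such that for every $n$ the event
\[
\{\tfrac12\leq\mu_n(F)\leq M,\quad I_\alpha(\mu_n)\leq M\}
\]
has probability at least $2\delta$. With probability at least $2\delta$, infinitely many of these events occur. By Lemma~\ref{lm:small} we can choose $T$ so that $\min_uY^u_T(1)\geq e$ with probability at least $1-\delta$.

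Suppose that both things happen. Then a subsequence of $(\mu_n)$ converges weakly to a nonzero measure $\mu$, and $I_\alpha(\mu)\leq M$ by lower semicontinuity. Every $Y^u(1)$ has reached $e$ by time $T$, so $\mu_n$ is carried by the compact set $\{u\in F:\min_{t\leq T}Y^u_t(1)\leq e^{1-n}\}$. These sets decrease in $n$, and $\mu$ is carried by their intersection. We conclude that
\begin{equation}\label{eq:trial}
\PP\Big(\dim\Big\{u\in F:\min_{t\leq T}Y^u_t(1)=0\Big\}\geq\alpha\Big)\geq\delta.
\end{equation}

To reach probability one we repeat the experiment. Put $s_0=0$ and
\[
y_n=1+\max_{u\in U}Y^u_{s_n}(y),\qquad s_{n+1}=s_n+Ty_n^2.
\]
The restrictions of the fields $b[s_n,y_n]$ to $[0,T]$ are independent and identically distributed. Almost surely one of them realizes the event in \eqref{eq:trial}. If $\Phi(1,b[s_n,y_n]^u)$ vanishes at $t\in(0,T]$, then by scaling and monotonicity $Y^u(y)$ vanishes at $s_n+y_n^2t$. So the set in the lemma has dimension at least $\alpha$ almost surely. Finally, let $\alpha\uparrow\dim F-H$ along a sequence.
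\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) Let $b$ be the noise of the pair $(i,i+1)$, and put $y=(x_{i+1}-x_i)/\sqrt2$. By Lemma~\ref{lm:gaps}(a), the set in question contains $\cR(y)\setminus\{0\}$. Now apply Lemma~\ref{lm:common}.

(b) For $1\leq l\leq m$, let $E_l$ be the set in the statement for the indices $i_1,\dots,i_l$, and put $E_0=Q$. We show by induction that $\dim E_l\geq d-lH$ almost surely. Assume this for some $l<m$.

The set $E_l$ is a countable union of random compact sets
\[
F=\{u\in Q:\text{for each $r\leq l$ there is a collision $(t,i_r)$ of $X^u$ with }t\in J_r\},
\]
where $J_1<\dots<J_l$ are disjoint compact intervals in $(0,\infty)$ with rational endpoints. Fix these intervals and a deterministic time $s$ after all of them; for $l=0$ take $F=Q$ and $s=0$. Let $G$ and $b$ be the distance and the noise of the pair $(i_{l+1},i_{l+1}+1)$, and put $y=\max_uG^u_s$. The set $F$ and the number $y$ are $\cF_s$-measurable, and $\theta_sb$ is independent of $\cF_s$. By Lemma~\ref{lm:gaps}(a),
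\[
E_{l+1}\supset\{u\in F:\Phi_t(y,\theta_sb^u)=0\text{ for some }t>0\}.
\]
We condition on $\cF_s$ and apply Lemma~\ref{lm:drop}. This gives $\dim E_{l+1}\geq\dim F-H$ almost surely on $\{\dim F>H\}$. The supremum of $\dim F$ over the countably many choices of intervals is $\dim E_l\geq d-lH>H$. Hence $\dim E_{l+1}\geq d-(l+1)H$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:general} and~\ref{th:main}]
Let $k<1/2$. For each rational $\alpha\in(0,1/2-k)$, cover $U$ by finitely many cubes to which Theorem~\ref{th:lower}(a) applies. This shows that almost surely $\dim\cZ^u\geq1/2-k$ for every $u\in U$. Theorem~\ref{th:upper}(a) gives the matching upper bound for the union, and it settles the case $k>1/2$. For $k=1/2$ we combine Theorem~\ref{th:upper}(b) with Theorem~\ref{th:lower}(b), applied to all cubes with rational vertices. This proves Theorem~\ref{th:general}.

The noise \eqref{eq:OU} is stationary in $u$, and on each unit interval it satisfies \eqref{eq:rho} with $d=1$ and $H=1/2$. So Theorem~\ref{th:main} follows from Theorem~\ref{th:general} and Theorem~\ref{th:upper}(c).
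\end{proof}

\section{Concluding remarks}\label{sc:conclusions}

Resampling the noise separates three regimes, where the almost sure theory sees two. For $k<1/2$ collisions are robust: by Theorem~\ref{th:lower}(a), a set of collision times of nearly full dimension is shared by all indices in a small cube. For $k>1/2$ the absence of collisions is robust. At $k=1/2$ the gas has no collision for a typical noise, and each collision that we ask for lowers the dimension of the set of indices by $H$.

The case $N=2$ has a consequence for the Schramm--Loewner evolution. Let $g^u_t$ solve the chordal Loewner equation with driving function $\sqrt\kappa\,b^u$, where $b$ is the real Ornstein--Uhlenbeck field. For real $z>0$, the process $g^u_t(z)/\sqrt\kappa-b^u_t$ solves \eqref{eq:bessel} with $k=2/\kappa$ and noise $-b^u$ until $z$ is swallowed. Negative $z$ are symmetric, and by monotonicity it is enough to consider rational $z$. For a fixed $u$ and $\kappa\leq4$, almost surely no nonzero real point is swallowed \cite{RS}. Theorem~\ref{th:main} shows that for $\kappa<4$ this holds for all $u$ at once. For $\kappa=4$ it fails on a set of $u$ of Hausdorff dimension $1/2$.

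Some questions remain open. When $mH=d$, we have shown that $\cE_m$ is empty only for the Ornstein--Uhlenbeck process. In particular, we do not know whether the critical gas driven by $B^{(1)}\cos u+B^{(2)}\sin u$ collides for some angle $u$; there are at most countably many such angles. Triple collisions almost surely do not occur for any $k>0$ \cite{CL07}, but Theorem~\ref{th:upper}(a) excludes them for all $u$ only when $k>1/6$. Finally, we have kept $N$ fixed and have not treated other root systems.

\end{document}
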